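# Lower Bounds for Monitoring Stealthy Diffusion from Multiple Seeds

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the stealthy diffusion game of Haghtalab et al., a defender places $k$ monitors in an $n$-node network, and an attacker then starts an infection that must reach a target undetected. We consider an attacker who picks up to $b$ seeds from a set $\mathcal S$, and ask by what factor an algorithm must exceed the budget $k$ to come within an additive $\gamma$ of the optimum. For fixed $b$ and fixed $\gamma\le 1/(6b)$, the threshold is $b\ln|\mathcal S|$: a known greedy method attains it asymptotically, and any smaller leading constant is NP-hard. For all fixed $b$ and $\gamma\le1/6$, our hardness result and a new randomized algorithm place the threshold at $\Theta(\min\{b,1/\gamma\}\ln|\mathcal S|)$. This formula fails when $b$ grows, even given time to try every attack. Unless 3SAT has randomized algorithms running in time $2^{N^{o(1)}}$, no $n^{\mathrm{poly}(b)}$-time algorithm can guarantee constant utility with $k\exp((\ln\ln n)^C)$ monitors, for any constant $C$, even when $k$ monitors achieve utility $1-o(1)$. In the construction, the attacker's seeds spell out codewords of a locally decodable code.**

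## I. Introduction

Diffusion models such as the independent cascade [3] usually serve to maximize the reach of a process. Targeted malware has a different goal, since it must arrive at one machine before anyone notices it. Haghtalab, Laszka, Procaccia, Vorobeychik and Koutsoukos [1] modeled this as a game. In its maximin version, the attacker sees the monitors before choosing where to start.

The defender's problem is inapproximable within the given budget, so algorithms are allowed extra monitors. We say that an algorithm has *overhead* $\alpha$ if it uses $\alpha k$ monitors to compete with the best $k$. For one seed chosen from $\mathcal S$, Haghtalab et al. prove that overhead $(1-\epsilon)\ln|\mathcal S|$ is NP-hard. They also give an algorithm whose overhead is linear in $|\mathcal S|$.

Now let the attacker use $b$ seeds. If the diffusion is deterministic, the extra seeds are useless, and overhead $\ln|\mathcal S|$ suffices for every $b$ [1, Section V]. The stochastic case is posed in [1] as an open problem. We show that the deterministic guarantee cannot be extended to it, and we determine the loss when $b$ is fixed.

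### A. Approach

We allow running time exponential in $b$. An algorithm can then estimate the value of every attack, so our lower bounds do not come from the difficulty of finding the attacker's best response.

The natural benchmark is the SATURATE method of Krause et al. [4], also used by He and Kempe [5]. Its overhead is logarithmic in the number of attacks, which gives about $b\ln|\mathcal S|$. In particular, it already closes the single-seed gap in [1]. It is not evident that the factor $b$ is needed, because the $|\mathcal S|^b$ attacks share their seeds and the attacker can discard any seed that is well watched.

The journal version of [1] also treats multiple seeds [2]; only its abstract was available to us. Tang [6] studies randomized monitoring in a related game and proves best responses NP-hard. We know of no published overhead lower bound for the present game beyond $\ln|\mathcal S|$.

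Our reductions follow the Label Cover framework for Set Cover [7], [8], [9], but replace its partition systems. The main new gadget uses the matching-vector codes of Efremenko [13], which rest on Grolmusz's set systems [14]. It was suggested by the use of private information retrieval for conditional disclosure of secrets, by Liu, Vaikuntanathan and Wee [15] and, with many servers and quantum messages, in [16].

### B. Results

All results hold on undirected graphs, under both diffusion models of [1].

In Section III we fix $b$ and the error $\gamma\le1/6$. We prove that overhead
$$(1-\epsilon)\min\{b,\lfloor 1/(6\gamma)\rfloor\}\ln|\mathcal S|$$
is NP-hard. We also show that overhead $(1+\epsilon)\min\{b,1/\gamma\}\ln|\mathcal S|+O(1)$ is achievable in randomized polynomial time. Thus each additional seed costs another $\ln|\mathcal S|$, until $b$ is of order $1/\gamma$.

One might conclude that logarithmic overhead suffices at constant error for every $b$. Section IV refutes this, assuming that 3SAT has no randomized $2^{N^{o(1)}}$-time algorithm. Even overhead $\exp((\ln\ln n)^C)$ and time $n^{\mathrm{poly}(b)}$ cannot secure constant utility on instances whose optimum tends to 1.

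Section V shows that, under the same assumption, achieving overhead $\exp((\ln n)^{o(1)})$ would imply lower bounds for locally decodable codes far beyond those we know of.

## II. Model

An instance has an undirected graph on $n$ nodes, a target $t$, possible seeds $\mathcal S\not\ni t$, possible monitors $\mathcal M$, and budgets $k,b\ge1$. Each edge $e$ has a probability $p_e\ge1/\mathrm{poly}(n)$.

The seeds are infected in round 0. In the *independent cascade* (IC) model, a newly infected node makes one attempt on each neighbor in the next round, succeeding with probability $p_e$. In the *repeated independent cascade* (RIC) model, it tries in every later round.

Equivalently, edges receive independent random lengths. These are 1 or $\infty$ under IC, and geometric under RIC. A node $v$ is infected at time $d(S,v)$, its distance from the seed set $S$.

Against monitors $M\subseteq\mathcal M$, the attack $S$ succeeds with probability
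$$A(M,S)=\Pr\big[d(S,t)<\infty\text{ and }d(S,t)\le d(S,M)\big].$$
The defender's utility is $U(M,S)=1-A(M,S)$, and
$$\mathcal V(M)=\min_{S\subseteq\mathcal S,\ 1\le|S|\le b}U(M,S).$$
We write $\mathrm{OPT}_k$ for a maximizer of $\mathcal V$ among sets of size at most $k$. A set $M$ has *error* $\gamma$ if $\mathcal V(M)\ge\mathcal V(\mathrm{OPT}_k)-\gamma$. A guarantee of the form $(1-\epsilon)\mathcal V(\mathrm{OPT}_k)-\gamma$, as in [1], implies error $\epsilon+\gamma$.

## III. Few Seeds: The Threshold for Fixed $b$

We begin with the lower bound.

**Theorem 1.** *Fix $b\ge1$, $0<\epsilon<1$ and $0<\gamma\le1/6$, and let $b'=\min\{b,\lfloor1/(6\gamma)\rfloor\}$. Under IC and RIC, it is NP-hard to find a set $M$ with error $\gamma$ and*
$$|M|\le(1-\epsilon)\,b'k\ln|\mathcal S|.$$

The proof uses two tools that we will need again in Section IV.

The first is a *race network*. It has seeds, possible monitors, and two further kinds of nodes, called *routes* and *alarms*.

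- Each route and each alarm is joined to some of the seeds by edges of probability 1.
- Each route is joined to a relay $t'$ with probability $p$. The relay is joined to $t$ with probability 1.
- Each alarm is joined to one possible monitor, its *owner*. The probability of this edge is the alarm's *strength*.
- One possible monitor $g$ is the *guard*. There is a path $g_1g_2g$, and $g_1$ is joined to all seeds. These edges have probability 1.

An attack *triggers* the routes and alarms adjacent to it.

**Lemma 1.** *Suppose that $S$ triggers $R$ routes, and that the triggered alarms owned by $M$ have strengths $\theta_1,\theta_2,\dots$. Under IC and RIC,*
$$A(M,S)\ge\big(1-(1-p)^R\big)\prod_i(1-\theta_i),$$
*with equality if $g\in M$.*

*Proof:* Round 1 infects exactly $g_1$ and the triggered nodes. The right-hand side is therefore the probability that round 2 infects $t'$ and no node of $M$. In that event, $t$ is infected in round 3 and the attack succeeds. The guard is always infected by round 3, so if $g\in M$ there is no other way to succeed. ∎

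The second tool is LABEL COVER. An instance is a biregular bipartite graph with sides $X$ and $Y$, together with a map $\pi_e:[L]\to[L]$ for each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u\in X$ to the label of $v\in Y$. The *value* is the largest fraction of edges that can be satisfied. We use two known results.

- **(LC1)** For instances of size $N$ with $L\le N$, it is NP-hard to distinguish value 1 from value at most $1/\ln^3N$ [10, Corollary 1.4]; see also [9].
- **(LC2)** For $0<\delta<1/2$, a 3SAT formula of size $N$ reduces in time $N^{O(\log(1/\delta))}$ to an instance with $L\le\delta^{-O(1)}$. The value is 1 if the formula is satisfiable, and below $\delta$ otherwise [11], [8].

Let $D=2^r$, and call the strings $c\in\{0,1\}^r$ *slots*. Number the edges at each $v\in Y$ by $\mathbb Z_\Delta$, where $\Delta$ is the degree. A *test* consists of a vertex $v\in Y$ and elements $\beta_0,\dots,\beta_r\in\mathbb Z_\Delta$. It assigns to slot $c$ the edge $e_c=(u_c,v)$ with number $\beta_0+\sum_jc_j\beta_j$. In a uniformly random test, any two slots receive independent uniform edges at $v$.

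In both reductions,
$$\mathcal M=(X\times[L])\cup\{g\},\qquad k=|X|+1.$$
In a given test, the monitor $(u_c,a)$ *claims* the label $\pi_{e_c}(a)$ *from slot* $c$. The *load* of the test under $M$ is the number of pairs $(c,a)$ with $(u_c,a)\in M$.

If the value is 1, let $M^*$ consist of the guard and the pairs $(u,a)$ of a perfect labeling. Then $|M^*|=k$, and in every test $M^*$ claims one common label from all $D$ slots. If the value is small, even much larger sets fail to agree on some test.

**Lemma 2.** *Let $M\subseteq X\times[L]$ satisfy $D|M|/|X|\le(1-\xi)\Lambda$, where $\xi,\Lambda>0$. If the value is below $\xi/(D\Lambda)^2$, then some test has load at most $\Lambda$ and has no label claimed by $M$ from two different slots.*

*Proof:* Let $M_u=\{a:(u,a)\in M\}$. A random test has expected load $D|M|/|X|$, so its load is at most $\Lambda$ with probability at least $\xi$.

Suppose that every such test has a label claimed from two slots. Then there are fixed slots $c\ne c'$ such that, with probability at least $\xi/D^2$, the lists $M_{u_c}$ and $M_{u_{c'}}$ have size at most $\Lambda$ and their projections intersect.

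Label each $u\in X$ by a random element of $M_u$. Label each $v\in Y$ by choosing a random edge $(u',v)$ and projecting a fresh random element of $M_{u'}$. Use arbitrary labels when a list is empty. By pairwise independence of the slots, the expected fraction of satisfied edges is at least $\xi/(D\Lambda)^2$, a contradiction. ∎

The idea behind Theorem 1 is to let the attacker divide the claimed labels among $b'$ seeds. Each seed then has to evade only a $1/b'$ share of the monitors.

*Proof of Theorem 1:* Start from (LC1). Choose a constant $D=2^r$, and take a constant number of disjoint copies of the instance if necessary, so that
$$(1-\epsilon)\frac{D}{D-2}\cdot\frac{|X|+1}{|X|}\le1-\frac\epsilon2.$$
Let $H=\lceil C_0\ln N\rceil$ for a constant $C_0$ chosen below.

We use the anti-universal sets of Naor, Schulman and Srinivasan [12]. For fixed $D$, they construct a family $\mathcal H$ of maps $[L]\to\{0,1\}^r$ with this property: given at most $H$ labels and one forbidden slot for each, some map in $\mathcal H$ avoids all the forbidden slots. The family has size at most $(D/(D-1))^HH^{O(\log H)}\log N$, and it is built in time polynomial in that bound.

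A *cell* is a test together with a partition of $[L]$ into consecutive, possibly empty, intervals $I_1,\dots,I_{b'}$. Build the following race network, with $p=1/b'$.

- Each cell has $b'$ *groups* of seeds, one per interval. Each group has one seed for every $\chi\in\mathcal H$.
- Each group has one route, adjacent to all its seeds.
- Each cell has one alarm of strength $1/2$, adjacent to all its seeds and owned by the guard.
- Each monitor $(u,a)$ owns one alarm of strength 1. It is adjacent to seed $\chi$ of group $j$ of a cell if, in that cell's test, the monitor claims some $\ell\in I_j$ from slot $\chi(\ell)$.

There are $N^{O(r+b')}$ groups, and this exponent does not depend on $C_0$. Since $\ln(D/(D-1))\le1/(D-1)$, we can choose $C_0$ so that, for large $N$,
$$\ln|\mathcal S|\le H/(D-2).\tag{1}$$
The network has polynomial size.

*Case 1: The value is 1.* In each cell, $M^*$ claims some label from every slot. Every seed in the group containing that label triggers an alarm of strength 1 owned by $M^*$. An attack with positive success probability therefore uses at most $b'-1$ groups per cell. If it meets $i\ge1$ cells, Lemma 1 gives
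$$A(M^*,S)\le2^{-i}\big(1-(1-p)^{i(b'-1)}\big)\le i2^{-i}\big(1-(1-p)^{b'-1}\big).$$
This is at most $a_0=\frac12\big(1-(1-p)^{b'-1}\big)$, where $0^0=1$.

*Case 2: The value is at most $1/\ln^3N$.* Let $M$ contain at most $(1-\epsilon)b'k\ln|\mathcal S|$ monitors besides the guard. By (1), Lemma 2 applies for large $N$ with $\Lambda=b'H$ and $\xi=\epsilon/2$. It gives a test with at most $b'H$ claimed labels, each claimed from only one slot.

Partition $[L]$ into $b'$ intervals with at most $H$ claimed labels each. In each group of the resulting cell, pick a seed $\chi$ that avoids the claims on that interval. These $b'\le b$ seeds trigger $b'$ routes, one alarm of the guard, and no other alarm owned by $M$. They succeed with probability at least $a_1=\frac12\big(1-(1-p)^{b'}\big)$.

The gap between the cases is
$$a_1-a_0=\frac1{2b'}\Big(1-\frac1{b'}\Big)^{b'-1}\ge\frac1{2eb'}>\gamma.$$
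Given a set $M$ as in the theorem, we compute $\mathcal V(M\cup\{g\})$ in polynomial time by applying Lemma 1 to every attack. The result exceeds $1-a_1$ exactly in Case 1. ∎

We next show that Theorem 1 is tight for $\gamma\le1/(6b)$, and tight up to an absolute constant factor for all $\gamma\le1/6$. Part (a) below is the method of [4], included for completeness.

**Theorem 2.** *Under IC and RIC, for $0<\gamma<1$, a set $M$ with error $\gamma$ can be found with probability at least $1-2^{-n}$, in expected time $|\mathcal S|^b\,\mathrm{poly}(n,1/\gamma)$, subject to either of the following bounds:*

*(a) $|M|\le\lceil k(b\ln|\mathcal S|+\ln(2/\gamma))\rceil$;*

*(b) $|M|\le\frac k\gamma\big((1+\epsilon)\ln|\mathcal S|+C_\epsilon b\big)$, for any fixed $\epsilon>0$, where $C_\epsilon$ depends only on $\epsilon$.*

First draw $O(n/\beta^2)$ realizations of the edge lengths. By Hoeffding's inequality, with probability at least $1-2^{-n}$ they estimate all of the at most $4^n$ values $A(M,S)$ to within $\beta$. In the rest of this section, probabilities over realizations, as well as $\mathcal V$ and $\mathrm{OPT}_k$, refer to this empirical distribution. This adds $2\beta$ to the error.

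Fix an integer $\lambda\ge2$ and let $\theta=1/(\lambda b)$. For a seed $s$ and a monitor $m$, define
$$P_s(m\mid M)=\Pr[d(s,m)<d(s,M)],\qquad z_s(m\mid M)=\min\{1,P_s(m\mid M)/\theta\}.$$
Both quantities are nonincreasing in $M$.

Let $S$ be a best attack against $M$. For $s\in S$, let $w_s$ be the probability that $S$ succeeds and that $s$ is its closest seed to $t$, with ties broken in a fixed order. Put
$$\mathrm{gain}(m)=\sum_{s\in S}\frac{w_s+\theta}{1+1/\lambda}\,z_s(m\mid M).$$
The coefficients sum to at most 1. Algorithm 1 uses these gains in a reweighting scheme of the kind used for hitting sets [17].

**Algorithm 1** REWEIGHTED MONITORING

*Input:* An instance, $\gamma$ and $\lambda$.

1. Give each $m\in\mathcal M$ weight 1, and set
$$\nu=\frac{\gamma}{(1+1/\lambda)^3k},\quad B=\Big(1+\frac1\lambda\Big)\ln(4|\mathcal S|)+\frac{e^{\lambda^2}}\theta,\quad K=\Big\lceil\frac{B}{(1-e^{-\lambda})\lambda\nu}\Big\rceil.$$
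2. Repeat $T=\lfloor\lambda^2\ln(n)/\nu\rfloor+1$ times:
   - a) Let $\mu$ be the normalized weights. Form $M$ from $(\lambda+1)K$ independent draws from $\mu$. Redraw until $\mathbb E_{m\sim\mu}z_s(m\mid M)\le\nu$ for all $s\in\mathcal S$.
   - b) Find a best attack against $M$, and multiply the weight of each $m$ by $1+\mathrm{gain}(m)/\lambda$.

*Output:* The best set $M$ found.

The first lemma uses the attacker's freedom to discard seeds.

**Lemma 3.** *If $\mathcal V(M)\le\mathcal V(\mathrm{OPT}_k)-\gamma$, then $\sum_{m\in\mathrm{OPT}_k}\mathrm{gain}(m)\ge\gamma/(1+1/\lambda)$.*

*Proof:* Let $S'$ consist of the seeds $s\in S$ with $P_s(m\mid M)<\theta$ for all $m\in\mathrm{OPT}_k$. Consider a realization counted by $w_s$ for some $s\in S'$. Unless some seed of $S'$ is strictly closer to $\mathrm{OPT}_k$ than to $M$, we have
$$d(S',t)=d(S,t)\le d(S,M)\le d(S',\mathrm{OPT}_k),$$
so $S'$ succeeds against $\mathrm{OPT}_k$. Hence
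$$1-\mathcal V(\mathrm{OPT}_k)\ge\sum_{s\in S'}w_s-\sum_{s\in S'}\sum_{m\in\mathrm{OPT}_k}P_s(m\mid M),$$
which also holds if $S'$ is empty. Subtracting this from $1-\mathcal V(M)=\sum_{s\in S}w_s$ gives
$$\gamma\le\sum_{s\in S\setminus S'}w_s+\theta\sum_{s\in S'}\sum_{m\in\mathrm{OPT}_k}z_s(m\mid M).$$
Each $s\in S\setminus S'$ has $z_s(m\mid M)=1$ for some $m\in\mathrm{OPT}_k$. The right-hand side is therefore at most $(1+1/\lambda)\sum_{m\in\mathrm{OPT}_k}\mathrm{gain}(m)$. ∎

The second lemma needs a union bound only over single seeds. Its forward and backward martingale argument follows Aden-Ali et al. [18].

**Lemma 4.** *Each attempt in Step 2a succeeds with probability at least $1/2$.*

*Proof:* Fix $s$. Let $m_i$ be the $i$th draw and $M_i$ the set of the first $i$ draws. Put $z_i=z_s(m_i\mid M_{i-1})$ and $\bar z_i=\mathbb E_{m\sim\mu}z_s(m\mid M_{i-1})$. All sums below range over $K<i\le(\lambda+1)K$.

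On $[0,1]$ we have $e^{-\lambda z}\le1-(1-e^{-\lambda})z$. Conditioning on the draws in order gives
$$\mathbb E\exp\Big((1-e^{-\lambda})\sum\bar z_i-\lambda\sum z_i\Big)\le1.\tag{2}$$

Now condition on the multiset of the first $i$ draws and on all later draws. This determines $z_j$ for $j>i$, and makes $m_i$ a uniform member of the multiset. In any realization, at most one of the $i$ members is strictly closer to $s$ than all the others. So the conditional mean of $z_i$ is at most $1/(\theta i)\le1/(\theta K)$. Applying $e^{\lambda^2z}\le1+e^{\lambda^2}z$ successively for $i=K+1,K+2,\dots$ gives
$$\mathbb E\exp\Big(\lambda^2\sum z_i\Big)\le\exp\big(\lambda e^{\lambda^2}/\theta\big).\tag{3}$$

Apply Markov's inequality to (2) and (3), each with failure probability $1/(4|\mathcal S|)$. If neither fails, then $(1-e^{-\lambda})\sum\bar z_i\le B$. Each of the $\lambda K$ terms $\bar z_i$ is at least $\mathbb E_{m\sim\mu}z_s(m\mid M)$, so this expectation is at most $\nu$. A union bound over $s$ completes the proof. ∎

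*Proof of Theorem 2:* For (a), take $\beta=\gamma/4$. In each realization, the defender either wins regardless of $M$, or wins exactly when $M$ meets a certain set. Thus $U(\cdot,S)$ is monotone and submodular, and so is its truncation at $v=\mathcal V(\mathrm{OPT}_k)$.

The deficit $\sum_S\max\{0,v-U(M,S)\}$ is initially at most $|\mathcal S|^b$, and it vanishes at $\mathrm{OPT}_k$. Each greedy step therefore multiplies it by at most $1-1/k$. After the stated number of steps it is at most $\gamma/2$. We try all of the polynomially many possible values of $v$ and keep the best result.

For (b), suppose that no round of Algorithm 1 finds a set with error $\gamma$. In every round $\mathbb E_\mu\mathrm{gain}\le\nu$, so the final total weight is at most $ne^{T\nu/\lambda}$.

By Lemma 3, some $m\in\mathrm{OPT}_k$ has total gain at least $T\nu(1+1/\lambda)^2$. Since $\ln(1+x/\lambda)\ge x/(\lambda+1)$ on $[0,1]$, its final weight is at least $\exp(T\nu/\lambda+T\nu/\lambda^2)$. This forces $T\nu/\lambda^2\le\ln n$, contradicting the choice of $T$.

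The output has size at most
$$(\lambda+1)K\le\frac{(1+1/\lambda)^4}{1-e^{-\lambda}}\cdot\frac{kB}{\gamma}+\lambda+1.$$
To account for sampling, run the algorithm with $(1-1/\lambda)\gamma$ in place of $\gamma$ and take $\beta=\gamma/(2\lambda)$. A sufficiently large $\lambda=\lambda(\epsilon)$ gives (b). Lemma 4 bounds the expected running time. ∎

## IV. Many Seeds: Beyond Polylogarithmic Overhead

At constant error, Theorem 2(b) gives overhead $O(\ln|\mathcal S|+b)$. We now show that the term $b$ cannot be replaced by any power of $\ln n$.

**Theorem 3.** *Assume that 3SAT on formulas of size $N$ has no bounded-error randomized algorithm running in time $2^{N^{o(1)}}$. Fix $C\ge1$ and let $\alpha(n)=\exp((\ln\ln n)^C)$. Under IC and RIC, no randomized algorithm running in time $n^{\mathrm{poly}(b)}$ can, on every instance with $\mathcal V(\mathrm{OPT}_k)\ge1-1/\alpha(n)$, find with probability $2/3$ a set $M$ such that*
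$$|M|\le\alpha(n)\,k\qquad\text{and}\qquad\mathcal V(M)\ge1/\alpha(n).$$
*The hard instances have $b\le\exp((\ln n)^{o(1)})$.*

The attacker will write down the defender's claims, encode them, and use short pieces of the encoding as seeds. Each monitor will act as a local decoder for its own claim.

**Definition.** A *$(q,h)$-code for $L$ bits* has sets of positions $Z$, symbols $\Sigma$ and coins $\mathcal R$, each of size between 2 and $2^h$. For each $i\in[q]$ it has maps
$$Q_i:[L]\times\mathcal R\to Z,\qquad\psi_i:[L]\times\mathcal R\times\Sigma\to\{0,1\}.$$
We require that:

1. For all $i$ and $\ell$, the position $Q_i(\ell,y)$ is uniform in $Z$ when $y$ is uniform in $\mathcal R$.
2. Each $x\in\{0,1\}^L$ has a codeword $E_x:Z\to\Sigma$ such that, for all $\ell$ and $y$,
$$\bigoplus_{i=1}^q\psi_i\big(\ell,y,E_x(Q_i(\ell,y))\big)=x_\ell.$$

The next lemma is a simple form of Efremenko's construction [13].

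**Lemma 5.** *For every $\delta>0$ there is a constant $q\ge2$ such that, for all large $L$, there is a $(q,h)$-code for $L$ bits with $h\le\exp((\ln L)^\delta)$.*

*Proof:* Let $q$ be a product of $J>\max\{1,1/\delta\}$ distinct odd primes. Grolmusz [14] constructs $\exp\big(\Omega((\ln h_0)^J/(\ln\ln h_0)^{J-1})\big)$ vectors $v_\ell\in\{0,1\}^{h_0}$ such that $\langle v_\ell,v_{\ell'}\rangle\equiv0\pmod q$ exactly when $\ell=\ell'$. So $L$ such vectors exist with $\ln h_0=o((\ln L)^\delta)$.

Let $\Sigma$ be a fixed finite field of characteristic 2 with an element $\zeta$ of order $q$. Put $Z=\mathcal R=\mathbb Z_q^{h_0}$ and
$$E_x(z)=\sum_\ell x_\ell\,\zeta^{\langle z,v_\ell\rangle},\qquad Q_i(\ell,y)=y+iv_\ell.$$
Summing geometric series, and using that $q$ is odd, we get $\sum_{i=1}^qE_x(y+iv_\ell)=x_\ell\,\zeta^{\langle y,v_\ell\rangle}$. Take an $\mathbb F_2$-linear map $\Psi:\Sigma\to\mathbb F_2$ with $\Psi(1)=1$, and set $\psi_i(\ell,y,\sigma)=\Psi(\zeta^{-\langle y,v_\ell\rangle}\sigma)$. This is a code with $h=O(h_0)$. ∎

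We turn a code with $q\ge2$ into a gadget. A *seed* of the gadget is a tuple $(z_j,\sigma_j)_{j\in[r]}\in(Z\times\Sigma)^r$, and its *location* is $(z_1,\dots,z_r)$. For a set $S$ of seeds, let $f(S)$ be the fraction of $Z^r$ that it occupies.

For a slot $c\in\{0,1\}^r$, let $\Omega_c$ be the set of tuples $\omega=(y_j,w_j)_{j\in[r]}$ in which $y_j\in\mathcal R$ and $w_j\in\{0,1\}^q$ has parity $c_j$. Think of $w_j$ as a guess at the decoder's $q$ bits. Each $\Omega_c$ has size $W=(|\mathcal R|2^{q-1})^r$.

A seed *refutes* $\omega$ *at* $\ell$ if for every $j\in[r]$ there is an $i\in[q]$ with
$$z_j=Q_i(\ell,y_j)\qquad\text{and}\qquad\psi_i(\ell,y_j,\sigma_j)\ne w_{j,i}.$$
Let $\phi_{\ell,c}(S)$ be the fraction of $\Omega_c$ that is refuted at $\ell$ by some seed of $S$.

The key lemma says that the attacker can make $\phi_{\ell,c}$ unusually small for one slot of every label simultaneously, but never for all slots of a single label. Its second part applies to arbitrary seed sets, including those that come from no codeword.

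**Lemma 6.** *Let $\eta=2^{-q}$.*

*(a) For every map $\chi:[L]\to\{0,1\}^r$ there is a set $S$ of $|Z|^r$ seeds with $f(S)=1$ and $\phi_{\ell,\chi(\ell)}(S)\le(1-2\eta)^r$ for all $\ell$.*

*(b) For every set $S$ of seeds and every $\ell$,*
$$2^{-r}\sum_c\phi_{\ell,c}(S)\ge(1-\eta)^rf(S).$$

*Proof:* For (a), define $x^j\in\{0,1\}^L$ by $x^j_\ell=\chi(\ell)_j$. At each location take the seed with $\sigma_j=E_{x^j}(z_j)$ for all $j$.

Fix $\ell$ and draw $\omega$ uniformly from $\Omega_{\chi(\ell)}$. For each $j$, the $q$ bits $\psi_i(\ell,y_j,E_{x^j}(Q_i(\ell,y_j)))$ have parity $\chi(\ell)_j$. The guess $w_j$ therefore matches all of them with probability $2^{1-q}=2\eta$, independently over $j$. If it matches for even one $j$, then no seed of $S$ refutes $\omega$ at $\ell$.

For (b), draw $c$ uniformly and then draw $\omega$ uniformly from $\Omega_c$. The coins $y_j$ and the bits $w_{j,i}$ are now all independent and uniform. Condition on the coins, and let
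$$I=\big\{(i_1,\dots,i_r)\in[q]^r:\ S\text{ occupies }(Q_{i_j}(\ell,y_j))_{j\in[r]}\big\}.$$
By the first property of the code, the mean of $|I|/q^r$ over the coins is $f(S)$.

For each member of $I$, choose one seed of $S$ at the corresponding location. That seed refutes $\omega$ whenever a certain conjunction of literals in $w_{1,i_1},\dots,w_{r,i_r}$ holds. It suffices to bound from below the probability of the disjunction of these conjunctions.

We apply the standard monotone shift. Pick a variable $w$ and replace each occurrence of $\bar w$ by $w$. To see that this does not increase the probability, fix all the other variables. If a conjunction not involving $w$ holds, or if every conjunction is already false, nothing changes. Otherwise the conditional probability was at least $1/2$ and becomes exactly $1/2$.

After every variable has been shifted, the event is that $w_{1,i_1}=\dots=w_{r,i_r}=1$ for some member of $I$. With probability $(1-\eta)^r$, every vector $w_j$ is nonzero. Conditioned on this, pick each $i_j$ uniformly among the ones of $w_j$. By symmetry, $(i_1,\dots,i_r)$ is uniform in $[q]^r$, and the event holds whenever this tuple lies in $I$. The event thus has probability at least $(1-\eta)^r|I|/q^r$. Averaging over the coins proves (b). ∎

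**Lemma 7.** *Fix $q\ge2$, and let $\alpha\ge2$ be a power of two. There is an $L=\alpha^{O(1)}$ for which the following holds. From a 3SAT formula of size $N$ and the maps $Q_i,\psi_i$ of a $(q,h)$-code for $L$ bits, one can build a race network with $\ln b=O(h\ln\alpha)$, in time $\exp(O(\ln^2\alpha\ln N+h\ln\alpha))$, such that:*

- *if the formula is satisfiable, then $\mathcal V(\mathrm{OPT}_k)\ge1-1/\alpha$;*
- *otherwise, $\mathcal V(M)<1/\alpha$ for every $M$ with at most $\alpha k$ monitors besides the guard.*

*Proof:* Let $r=2^q(4\log_2\alpha+3)$ and $D=2^r$. Then
$$\Big(\frac{1-\eta}{1-2\eta}\Big)^r\ge(1+\eta)^r\ge2^{\eta r}=8\alpha^4.\tag{4}$$
Put $\Lambda=4\alpha D$ and apply (LC2) with $\delta=1/(2D^2\Lambda^2)$. This gives $L=\alpha^{O(1)}$ and $N^{O(r^2)}$ tests. Set
$$b=|Z|^r,\qquad p=\frac\alpha b,\qquad\theta=\frac1{8\alpha^2DW(1-2\eta)^r}.$$

Each test receives its own copy of the gadget's seeds, together with the following nodes.

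- For each location there is one route, adjacent to the seeds at that location.
- For each slot $c$, label $a\in[L]$ and $\omega\in\Omega_c$ there is one alarm of strength $\theta$, owned by $(u_c,a)$. It is adjacent to the seeds that refute $\omega$ at $\pi_{e_c}(a)$.

The bounds on $b$ and on the construction time follow. Since $b\ge D\ge\alpha$ and $W(1-2\eta)^r\ge1$, both $p$ and $\theta$ are at most 1. Since $n\ge\max\{b,DW\}$, both are at least $1/\mathrm{poly}(n)$.

*Case 1: The formula is satisfiable.* Let $S$ be any attack. Write $S_\tau$ for its part in test $\tau$, and put $F=\sum_\tau f(S_\tau)$. The attack triggers $bF$ routes.

In every test, $M^*$ claims a common label from all slots. By Lemma 6(b) and (4), the triggered alarms owned by $M^*$ have total strength at least
$$\theta DW(1-\eta)^rF\ge\alpha^2F.$$
Lemma 1 now gives
$$A(M^*,S)\le\alpha F\,e^{-\alpha^2F}\le1/\alpha.$$

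*Case 2: The formula is unsatisfiable.* Since $k\le2|X|$, Lemma 2 applies with $\xi=1/2$. It gives a test of load at most $\Lambda$ in which each claimed label $\ell$ is claimed from a single slot $\chi(\ell)$. Extend $\chi$ arbitrarily to $[L]$, and attack this test with the $b$ seeds of Lemma 6(a).

The attack triggers $b$ routes. The triggered alarms owned by $M$ have total strength at most
$$\Lambda W(1-2\eta)^r\theta=\frac1{2\alpha}.$$
By Lemma 1, $\mathcal V(M)\le e^{-\alpha}+1/(2\alpha)<1/\alpha$. ∎

*Proof of Theorem 3:* Given a formula of size $N$, set $\log_2\alpha=\lceil(\ln\ln N)^{C+1}\rceil$. Use Lemma 5 with $\delta=1/(C+2)$, and then Lemma 7. Since $\ln L=O(\ln\alpha)$, we have $\ln h=o(\ln\ln N)$, that is, $h=(\ln N)^{o(1)}$.

The code need not be explicit. Its maps have $L2^{O(h)}$ bits in total, so they can be found and verified by exhaustive search in time $\exp(L2^{O(h)})=2^{N^{o(1)}}$.

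Add isolated nodes if necessary so that $n\ge N$. Then
$$\ln n\le(\ln N)^{1+o(1)},\qquad\ln b\le(\ln N)^{o(1)}.$$
It follows that $\alpha\ge\alpha(n)$ for large $N$, and that $n^{\mathrm{poly}(b)}=2^{N^{o(1)}}$.

Run the supposed algorithm for its allotted time to obtain $M$. Compute $\mathcal V(M\cup\{g\})$ by applying Lemma 1 to every attack. Accept if $|M|\le\alpha k$ and this value is at least $1/\alpha$. By Lemma 7, satisfiable formulas are accepted with probability at least $2/3$, and unsatisfiable ones are never accepted. The total time is $2^{N^{o(1)}}$, contrary to the assumption. ∎

## V. Generalizations

Lemma 7 works with any code, so shorter codes give stronger lower bounds.

**Corollary 1.** *Suppose that, for some constant $q\ge2$, there are $(q,(\ln L)^{O(1)})$-codes for $L$ bits for all large $L$. Then, under the assumption of Theorem 3, its impossibility statement holds with $\alpha(n)=\exp((\ln n)^\delta)$ for some $\delta>0$, on instances with $b=n^{o(1)}$.*

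*Proof:* Suppose $h\le(\ln L)^J$ with $J\ge1$. Take $\log_2\alpha=\lceil(\ln N)^{1/(2J+2)}\rceil$. Then $\ln L$, $h$ and $\ln b$ are all $O(\sqrt{\ln N})$, and $\ln n\le\ln^2N$ for large $N$. The proof of Theorem 3 goes through for any $\delta<1/(4J+4)$. ∎

Under that assumption, then, an $n^{\mathrm{poly}(b)}$-time algorithm with error $1/2$ and overhead $\exp((\ln n)^{o(1)})$ would rule out such codes of quasi-polynomial length, for every constant number of queries. For three or more queries we know of no superpolynomial lower bound on the length, a question that goes back to Katz and Trevisan [19]. A recent preprint [20] announces improved locally decodable codes. We have not checked whether they meet our definition, and we do not use them.

The results are also insensitive to one modeling choice. Under IC, an infection can die out without reaching either the target or a monitor, and we counted this as a win for the defender. One could instead require actual detection. Lemma 1 is then unchanged, because the guard is always infected. Theorem 2 holds with the same proof after the condition $d(S,t)<\infty$ is dropped from the definition of $A$.

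## VI. Conclusion

Multiple seeds make stochastic diffusion harder to monitor even when every attack can be examined. For fixed $b$ and fixed $\gamma\le1/(6b)$, the NP-hardness threshold for the overhead is $b\ln|\mathcal S|$. At larger fixed errors, the coefficient of $\ln|\mathcal S|$ is at most about $1/\gamma$. For growing $b$, polylogarithmic overhead is out of reach in time $n^{\mathrm{poly}(b)}$, unless 3SAT has randomized $2^{N^{o(1)}}$-time algorithms.

Two gaps remain. For $1/(6b)<\gamma\le1/6$, we determine the coefficient of $\ln|\mathcal S|$ only up to a constant factor. For growing $b$, the bounds of Theorems 2 and 3 are far apart, and Corollary 1 ties that gap to the length of locally decodable codes.
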